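\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Newton Methods with Global Proximal Point Guarantees\\ for Nonconvex Optimization}
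\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
If the third derivative of a nonconvex function is $L_T$-Lipschitz continuous, a globally solved third-order tensor step from $x^0$ is as good as every point $y$, up to a penalty of order $L_T\|y-x^0\|^4$. Computing this step is NP-hard, so implementable methods settle for stationarity. In this paper, we recover the global guarantee from Hessians and matrix computations, and we determine its price. First, Newton's method restricted to a ball of radius $R$ that contains a global minimizer reaches the global minimum value within $\cO(L_TR^4)$ after a doubly logarithmic number of steps. It needs no convexity, line search or knowledge of $L_T$, and improving its accuracy by a large constant factor takes exponentially many evaluations. Second, adding deterministic curvature probes gives the tensor-step guarantee against every local minimizer $y$, with a dimension-free constant and polylogarithmically many Hessians. Third, for every $\kappa$ above an absolute constant, competing with \emph{all} $y\in\bR^d$ under the penalty $\kappa L_T\|y-x^0\|^4$ has randomized second-order oracle complexity $\widetilde\Theta(1+d/\kappa)$. As a consequence, for an arbitrary quartically regularized cubic model, polynomially many matrix computations give a point that matches the global minimum of the same model with $\cO(d/\log d)$ times the regularization.
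\end{abstract}

\medskip
{\bf Keywords:} nonconvex optimization; global optimization; proximal point method; Newton's method; tensor methods; oracle complexity.

\medskip
{\bf MSC Classification (2020):} 90C26, 90C30, 49M15, 90C60.

\section{Introduction}\label{sec:intro}
Tensor methods are usually motivated by the number of evaluations they need to reach a stationary point \citep{birgin2017,cgt2022}. An ideal tensor step, however, has a much stronger property. Suppose that the $p$th derivative of $f:\bR^d\to\bR$ is $L_p$-Lipschitz continuous, and let $x^+$ globally minimize the $p$th-order Taylor model at $x^0$ plus $\frac{L_p}{(p+1)!}\|x-x^0\|^{p+1}$. Then
\begin{equation}\label{eq:master}
f(x^+)\le f(y)+M\|y-x^0\|^{p+1}\quad\text{for all }y\in\bR^d,
\end{equation}
with $M=2L_p/(p+1)!$. Thus the step attains the globally optimal value of a nonconvex proximal point problem, and it can leave saddle points and even strict local minimizers. For $p=1$ it is a gradient step. For $p=2$ it is the cubic regularized Newton step, and \eqref{eq:master} underlies several of the global rates of \citet{np2006}. For $p=3$, the subproblem contains the maximization of a cubic form on the sphere, which is NP-hard \citep{nesterov2003}.

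In convex optimization, this obstacle disappears. \citet{nesterov2021a} observed that convexity bounds the third derivative in terms of the Hessian. This makes the third-order subproblem tractable and leads to implementations that use only second derivatives \citep{nesterov2021b}. In a related direction, \citet{carmon2020ball} used Newton steps to minimize convex functions with stable Hessians over a ball. Minimization over balls has also been studied for nonconvex functions, with the global ball minimizer assumed to be available as an oracle \citep{gruntkowska2025}.

In nonconvex optimization, global guarantees for the third-order subproblem are known under additional conditions. \citet{zhucartis2026} proved that a semidefinite relaxation is exact for certain structured tensors, or when the regularization exceeds a data-dependent threshold; see also \citet{cartiszhu2026}. Their threshold for general tensors grows with the Hessian and blows up as the gradient vanishes. Homogeneous cubic forms can be maximized on the sphere within a factor $\cO(\sqrt{d/\log d})$ \citep{so2011,hjlz2014}. For inhomogeneous polynomials, \citet{hlz2015} obtained guarantees relative to the full range of the polynomial. Such a guarantee does not ensure any descent when the Hessian has large positive eigenvalues.

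Another line of research avoids the global subproblem and aims at stationarity. \citet{ag2016} combined cubic regularization with random third-order steps in Hessian eigenspaces to approach third-order critical points. Their method reads the full third derivative, and its sampling step loses a factor of order $d^{3/2}$. Recently, \citet{hezhang2026} showed that Hessians alone suffice for the $\widetilde\cO(\max\{\varepsilon_g^{-4/3},\varepsilon_H^{-2}\})$ complexity of finding $(\varepsilon_g,\varepsilon_H)$-approximate second-order stationary points. Their main tool is a relative negative-curvature detection along the Newton iterates. These works do not provide \eqref{eq:master}, which raises the question of whether Newton methods can reproduce the \emph{global} power of a third-order step.

In this paper, we answer this question with matching upper and lower bounds. Write $L_T=L_3$. The cost of \eqref{eq:master} with $p=3$, up to an additive error $\varepsilon$, depends on which points $y$ are admitted.
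\begin{itemize}
\item \emph{Global minimizers.} Newton's method restricted to a fixed ball of radius $R$ containing a global minimizer reaches $f(x^k)-\inf f\le288L_TR^4$ in a doubly logarithmic number of steps (Theorem~\ref{thm:global}). This accuracy is optimal up to a constant among methods that use subexponentially many evaluations (Proposition~\ref{prop:bump}).
\item \emph{Local minimizers.} A deterministic method with polylogarithmically many Hessians satisfies \eqref{eq:master} with $M=\cO(L_T)$ for every $y$ at which the Hessian is positive semidefinite (Theorem~\ref{thm:prox}(a)).
\item \emph{All points.} For $1\le m\le d$, a randomized method with $\widetilde\cO(m)$ Hessians and $\widetilde\cO(2^m)$ matrix computations satisfies \eqref{eq:master} for every $y$, with $M=\cO(L_Td/m)$ (Theorem~\ref{thm:prox}(b)). This trade-off between $M$ and the number of Hessians is optimal up to logarithmic factors, even for quartically regularized cubic polynomials (Theorem~\ref{thm:lower}).
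\end{itemize}
None of these results assumes a Lipschitz continuous gradient or Hessian. The last one yields what is, to our knowledge, the first tractable global guarantee for arbitrary third-order subproblems whose loss depends only on the dimension (Corollary~\ref{cor:tensor}). Order three is also the last tractable order: for $p\ge4$, any bound \eqref{eq:master} with $M$ a finite multiple of $L_p$ is NP-hard to achieve (Remark~\ref{rem:np}).

Our curvature probe and its three-point comparison are adapted from \citet{hezhang2026}. Exposing a cubic form through a random contraction goes back to \citet{khotnaor2008}, and examining several curvature scales is related to the eigenspace selection of \citet{ag2016}. The new step is to show that unsuccessful probes at all scales make the quadratic model accurate enough on an entire Euclidean ball for Newton's method to approach the \emph{global} minimum over that ball.

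\section{Preliminaries}\label{sec:prelim}
We consider the problem $\min_{x\in\bR^d}f(x)$ under the following standing assumption.

\begin{assumption}\label{ass}
The function $f$ is three times continuously differentiable, $f_{\inf}\coloneqq\inf f>-\infty$, and there is $L_T>0$ such that $\|\nabla^3f(x)-\nabla^3f(y)\|_{\op}\le L_T\|x-y\|$ for all $x,y\in\bR^d$.
\end{assumption}

Here $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_{\op}$ is the induced norm of a multilinear form. For symmetric forms, this norm is attained with all arguments equal \citep{banach1938}. We abbreviate $H[u]^2=\inner{Hu}{u}$ and $T[u]^3=T[u,u,u]$, and we write $T[u,\bullet,\bullet]$ and $T[u,v,\bullet]$ for the contracted matrix and vector. A second-order oracle evaluation at $x$ reveals $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. A \emph{matrix computation} is a factorization or eigen-decomposition of a matrix of size at most $d\times d$, or the global solution of a trust-region subproblem \citep{cgt2000}; these are taken to be exact. The symbol $\cO$ hides absolute constants. The symbol $\widetilde\cO$ also hides polylogarithmic factors in the relative accuracy and the failure probability, but no function of $d$.

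Taylor's theorem gives, for all $x,u\in\bR^d$,
\begin{align}
\|\nabla^2f(x+u)-\nabla^2f(x)-\nabla^3f(x)[u,\bullet,\bullet]\|_{\op}&\le\tfrac{L_T}2\|u\|^2,\label{eq:taylor2}\\
\big|f(x+u)-f(x)-\inner{\nabla f(x)}{u}-\tfrac12\nabla^2f(x)[u]^2-\tfrac16\nabla^3f(x)[u]^3\big|&\le\tfrac{L_T}{24}\|u\|^4.\label{eq:taylor0}
\end{align}
Averaging \eqref{eq:taylor0} over displacements of mean zero removes the gradient. We need three such averages, which are computed in Appendix~\ref{app}. The third is the comparison used by \citet{hezhang2026}.

\begin{lemma}\label{lem:compare}
Under Assumption~\ref{ass}, let $H=\nabla^2f(x)$ and $T=\nabla^3f(x)$. For all $u,w\in\bR^d$,
\begin{align}
\tfrac12f(x+u)+\tfrac12f(x-u)-f(x)&\le\tfrac12H[u]^2+\tfrac{L_T}{24}\|u\|^4,\label{eq:sym}\\
\tfrac13f(x+2u)+\tfrac23f(x-u)-f(x)&\le H[u]^2+\tfrac13T[u]^3+\tfrac{L_T}4\|u\|^4,\label{eq:asym}
\end{align}
and
\begin{multline}\label{eq:three}
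\tfrac12f(x-u)+\tfrac14f(x+u+w)+\tfrac14f(x+u-w)-f(x)\\
\le\tfrac12H[u]^2+\tfrac14H[w]^2+\tfrac14T[u,w,w]+\tfrac{3L_T}{16}\max\{\|u\|,\|w\|\}^4.
\end{multline}
\end{lemma}

When $\mu>0$ and $\nabla^2f(x)\succeq-\mu I$, we use the local norm
\[
\|u\|_{x,\mu}^2\coloneqq\nabla^2f(x)[u]^2+2\mu\|u\|^2\ge\mu\|u\|^2.
\]

\begin{definition}\label{def:regular}
Let $\mu>0$ and $\Lambda\ge L_T$. A direction $u\in\bR^d$ is \emph{$(\mu,\Lambda)$-regular at $x$} if
\[
\nabla^2f(x)\succeq-\mu I\quad\text{and}\quad|\nabla^3f(x)[u]^3|\le3\sqrt\Lambda\,\|u\|_{x,\mu}\|u\|^2.
\]
\end{definition}

The next lemma shows that a lower bound on $f$ forces regularity. Estimates of this kind for nonnegative functions go back to \citet{fp1978}. Here the lemma plays the role that convexity plays in \citet{nesterov2021a}.

\begin{lemma}\label{lem:auto}
Under Assumption~\ref{ass}, if $\mu>0$ and $\mu^2\ge L_T(f(x)-f_{\inf})$, then every direction is $(\mu,L_T)$-regular at $x$.
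\end{lemma}
\begin{proof}
The left-hand sides of \eqref{eq:sym} and \eqref{eq:asym} are at least $-\mu^2/L_T$. Fix a unit vector $e$, and put $h=\nabla^2f(x)[e]^2$ and $\tau=|\nabla^3f(x)[e]^3|$. Taking $u=2\sqrt{\mu/L_T}\,e$ in \eqref{eq:sym} gives $-\mu^2\le2h\mu+\frac23\mu^2$, so $h\ge-\mu$.

Next let $a=h+2\mu\ge\mu$ and $t=2\sqrt{a/L_T}$. Then $\mu^2/L_T\le2\mu t^2$ and $\frac{L_T}4t^4=at^2$. Taking $u=\pm te$ in \eqref{eq:asym}, with the sign that makes the cubic term nonpositive, gives
\[
\tfrac13\tau t^3\le\tfrac{\mu^2}{L_T}+ht^2+\tfrac{L_T}4t^4\le2at^2.
\]
Hence $\tau\le6a/t=3\sqrt{L_T}\,\|e\|_{x,\mu}$, and the claim follows by homogeneity.
\end{proof}

\paragraph{Organization.} Section~\ref{sec:ball} analyzes Newton's method on a fixed ball and treats global minimizers. Section~\ref{sec:probe} adds curvature probes, proves the proximal point guarantees, and applies them to tensor subproblems and third-order points. Section~\ref{sec:lower} contains the lower bounds.

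\section{The Ball-Constrained Newton Framework}\label{sec:ball}
This section introduces the iteration shared by all our methods. We then show that it needs no safeguard when a global minimizer is within reach.

\subsection{The framework design}
Fix a center $x^0$ and a radius $R>0$. Let $B=\{x:\|x-x^0\|\le R\}$ and $f_B=\min_Bf$. At $x^k\in B$, we form the quadratic model
\[
Q_k(x)\coloneqq\inner{\nabla f(x^k)}{x-x^k}+\tfrac12\nabla^2f(x^k)[x-x^k]^2
\]
and minimize it over $B$, as in Algorithm~\ref{alg:ball}. Unlike in a trust-region method, the ball neither moves nor shrinks, and every step is accepted.

\begin{algorithm}[h]
\caption{Ball-Constrained Newton Method}\label{alg:ball}
\begin{algorithmic}[1]
\Require center $x^0\in\bR^d$, radius $R>0$.
\For{$k=0,1,2,\ldots$}
\State Compute $x^{k+1}\in\argmin_{x\in B}Q_k(x)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The cubic term omitted from $Q_k$ can exceed $L_TR^4$ by an arbitrary factor. In regular directions, however, it grows only linearly in the local norm, while the model grows quadratically. To make this precise, let $E>0$, $\Lambda\ge L_T$ and $\mu>0$ satisfy
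\begin{equation}\label{eq:setting}
\nabla^2f(x^k)\succeq-\mu I,\qquad\mu^2\le\Lambda E,
\end{equation}
and put $r=\sqrt\Lambda R^2$. Since $B$ has diameter $2R$, \eqref{eq:taylor0} shows that
\begin{equation}\label{eq:error}
|f(x)-f(x^k)-Q_k(x)|\le2r\|x-x^k\|_{x^k,\mu}+\tfrac23r^2
\end{equation}
for every $x\in B$ such that $x-x^k$ is $(\mu,\Lambda)$-regular at $x^k$. Moreover, $\inner{\nabla Q_k(x^{k+1})}{x-x^{k+1}}\ge0$ for $x\in B$, and $\mu R^2\le r\sqrt E$. Therefore, for all $x\in B$,
\begin{equation}\label{eq:growth}
Q_k(x)-Q_k(x^{k+1})\ge\tfrac12\nabla^2f(x^k)[x-x^{k+1}]^2\ge\tfrac12\|x-x^{k+1}\|_{x^k,\mu}^2-4r\sqrt E.
\end{equation}

\subsection{Single-loop Newton method}

\begin{lemma}[Superlinear decrease]\label{lem:super}
Under Assumption~\ref{ass}, suppose that \eqref{eq:setting} holds, $f(x^k)-f_B\le E$, and $E\ge144\Lambda R^4$. If every direction is $(\mu,\Lambda)$-regular at $x^k$, then
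\[
f(x^{k+1})-f_B\le12\sqrt{\Lambda E}\,R^2.
\]
\end{lemma}
\begin{proof}
Let $y$ minimize $f$ over $B$, and put $\alpha=\|x^{k+1}-x^k\|_{x^k,\mu}$ and $\beta=\|y-x^{k+1}\|_{x^k,\mu}$. We apply \eqref{eq:growth} at $x=x^k$ and \eqref{eq:error} at $x=x^{k+1}$. Since $f(x^k)-f(x^{k+1})\le E$, we obtain
\[
\tfrac12\alpha^2\le-Q_k(x^{k+1})+4r\sqrt E\le E+2r\alpha+\tfrac23r^2+4r\sqrt E.
\]
It follows that $(\alpha-2r)^2\le2(\sqrt E+2r)^2$, and hence $\alpha\le\frac32\sqrt E+5r$.

Now apply \eqref{eq:error} at both $x^{k+1}$ and $y$, and \eqref{eq:growth} at $y$. Using $\|y-x^k\|_{x^k,\mu}\le\alpha+\beta$ and $2r\beta-\frac12\beta^2\le2r^2$, we find
\begin{align*}
f(x^{k+1})-f(y)&\le Q_k(x^{k+1})-Q_k(y)+2r(2\alpha+\beta)+\tfrac43r^2\\
&\le4r\sqrt E+4r\alpha+\tfrac{10}3r^2\\
&\le10r\sqrt E+24r^2.
\end{align*}
The last expression is at most $12r\sqrt E$ because $12r\le\sqrt E$.
\end{proof}

\begin{theorem}\label{thm:global}
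Under Assumption~\ref{ass}, suppose that $B$ contains a global minimizer of $f$, and let $\rho=144L_TR^4$. Then Algorithm~\ref{alg:ball} satisfies
\[
f(x^k)-f_{\inf}\le\rho\,\max\Big\{1,\frac{f(x^0)-f_{\inf}}\rho\Big\}^{2^{-k}}\quad\text{for all }k\ge0.
\]
In particular, $f(x^k)-f_{\inf}\le288L_TR^4$ whenever $k\ge\log_2\log_2\big(2+\frac{f(x^0)-f_{\inf}}{L_TR^4}\big)$.
\end{theorem}
\begin{proof}
Denote the claimed bound by $E_k$, so that $E_k\ge\rho$ and $E_{k+1}=\sqrt{\rho E_k}$. The case $k=0$ is clear. If $f(x^k)-f_{\inf}\le E_k$, then every direction is $(\sqrt{L_TE_k},L_T)$-regular at $x^k$ by Lemma~\ref{lem:auto}. Since $f_B=f_{\inf}$, Lemma~\ref{lem:super} with $\Lambda=L_T$ and $E=E_k$ gives $f(x^{k+1})-f_{\inf}\le E_{k+1}$. Finally, $E_k\le2\rho$ for the stated values of $k$.
\end{proof}

\begin{remark}[A larger region of quadratic convergence]
Suppose that $f(x)-f_{\inf}\ge\omega\operatorname{dist}(x,X^*)^2$ within distance $2R$ of the set $X^*$ of global minimizers. Theorem~\ref{thm:global} turns the distance bound $R$ into $17\sqrt{L_T/\omega}\,R^2$. Restarting with this radius therefore gives quadratic convergence of the restarts whenever $R<\frac1{17}\sqrt{\omega/L_T}$. The classical radius is of order $\omega/L_H$, where $L_H$ is the Hessian Lipschitz constant, and it is much smaller when $\omega$ is small. For example, $(x_2-x_1^2)^2+\omega x_1^2$ is already nonconvex at distance $\omega$ from its minimizer.
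\end{remark}

\section{Newton Method with Curvature Probes}\label{sec:probe}
We now drop the assumption that $B$ contains a global minimizer. Lemma~\ref{lem:auto} then gives regularity only for $\mu^2\ge L_T(f(x^k)-f_{\inf})$, whereas Lemma~\ref{lem:super} needs it at the smaller scale set by $f(x^k)-f_B$. Regularity can fail at that scale, but only if $f$ drops below $f_B$ somewhere outside the ball. Any such point is an acceptable output, so we search for one.

\subsection{Algorithm design}
A \emph{probe} takes a point $x$, a scale $\mu>0$ and orthonormal vectors $\xi_1,\ldots,\xi_m$. If $\lambda_{\min}(\nabla^2f(x))\le-\mu$, it computes a corresponding unit eigenvector $v$ and returns the better of the two points $x\pm2\sqrt{\mu/L_T}\,v$. Otherwise, it sets
\begin{equation}\label{eq:probe}
A=\nabla^2f(x)+2\mu I,\quad\Delta=\frac\mu{\sqrt{L_T}},\quad u_i=\frac\Delta{\sqrt m}A^{-1/2}\xi_i,\quad D_i=\nabla^2f(x+u_i)-\nabla^2f(x),
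\end{equation}
and computes
\begin{equation}\label{eq:signs}
(s,w)\in\argmin\Big\{\sum_{i=1}^ms_iD_i[w]^2:\ s\in\{-1,1\}^m,\ \|w\|_{x,\mu}=\Delta\Big\}.
\end{equation}
With $u=\sum_is_iu_i$, it then returns the best of the three points $x-u$ and $x+u\pm w$. For fixed $s$, problem \eqref{eq:signs} is an eigenvalue problem. A probe thus costs $\cO(m)$ oracle evaluations and $\cO(2^m)$ matrix computations. We call it \emph{successful} if the returned point has value at most $f(x)-\mu^2/L_T$.

We use two kinds of probes. A \emph{directed probe along $p$} has $m=1$ and $\xi_1=A^{1/2}p/\|p\|_{x,\mu}$, with $\xi_1$ arbitrary if $p=0$. This is essentially the relative negative-curvature detection of \citet{hezhang2026}. A \emph{random probe of width $m$} uses a uniformly random orthonormal $m$-frame.

Algorithm~\ref{alg:probe} probes each Newton iterate at geometrically spaced scales and returns the best point found, which may lie outside $B$. The input $m=0$ selects the deterministic version. Given a bound $G\ge f(x^0)-f_{\inf}$ and $\delta\in(0,1)$, the parameters are
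\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}400L_T,&m=0,\\6400L_T\,d/m,&1\le m\le d,\end{cases}
\end{equation}
\begin{equation}\label{eq:params}
\ell=\Big\lceil\log_2\Big(2+\frac G{\Lambda R^4}\Big)\Big\rceil,\qquad\mu_j=2^j\sqrt{L_T\Lambda}\,R^2,\qquad n=\Big\lceil4\ln\frac{2\ell^2}\delta\Big\rceil.
\end{equation}
The probes never influence the Newton iterates, which are therefore deterministic.

\begin{algorithm}[h]
\caption{Newton Method with Curvature Probes}\label{alg:probe}
\begin{algorithmic}[1]
\Require $x^0$, $R>0$, $L_T$, $G$, width $m\in\{0,\ldots,d\}$, failure probability $\delta$.
\State \textbf{Initialization:} set the parameters by \eqref{eq:Lambda} and \eqref{eq:params}.
\For{$k=0,\ldots,2\ell-1$}
\State Compute $x^{k+1}\in\argmin_{x\in B}Q_k(x)$.
\For{$j=1,\ldots,\ell$}
\State If $m=0$, run a directed probe along $x^{k+1}-x^k$ at $(x^k,\mu_j)$.
\State If $m\ge1$, run $n$ independent random probes of width $m$ at $(x^k,\mu_j)$.
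\EndFor
\EndFor
\State \Return the point $x^+$ of least value among $x^0,\ldots,x^{2\ell}$ and the outputs of the probes.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
We first show that unsuccessful probes yield bounds of the form
\begin{equation}\label{eq:sc}
|\nabla^3f(x)[p]^3|\le\frac{\gamma\sqrt{L_T}}\mu\,\|p\|_{x,\mu}^3.
\end{equation}

\begin{lemma}[Unsuccessful probes]\label{lem:probe}
Under Assumption~\ref{ass}, if a probe at $(x,\mu)$ is unsuccessful, then $\nabla^2f(x)\succ-\mu I$ and
\begin{equation}\label{eq:slices}
\sum_{i=1}^m|\nabla^3f(x)[u_i,e,e]|\le10\|e\|_{x,\mu}^2\quad\text{for all }e\in\bR^d.
\end{equation}
In particular, an unsuccessful directed probe along $p$ implies \eqref{eq:sc} with $\gamma=10$.
\end{lemma}
\begin{proof}
If $\lambda_{\min}(\nabla^2f(x))\le-\mu$, then \eqref{eq:sym} gives a decrease of at least $(2-\frac23)\mu^2/L_T$, and the probe is successful. Hence $\nabla^2f(x)\succ-\mu I$.

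Write $T=\nabla^3f(x)$. By orthonormality, $\|u\|_{x,\mu}^2=\sum_i\|u_i\|_{x,\mu}^2=\Delta^2$. Thus $\|u\|^2$, $\|w\|^2$ and $\sum_i\|u_i\|^2$ are all at most $\Delta^2/\mu=\mu/L_T$. For every $e$ with $\|e\|_{x,\mu}=\Delta$, \eqref{eq:taylor2} gives
\begin{equation}\label{eq:fd}
\sum_{i=1}^m\big|D_i[e]^2-T[u_i,e,e]\big|\le\frac{L_T}2\|e\|^2\sum_{i=1}^m\|u_i\|^2\le\frac{\Delta^2}2.
\end{equation}
Let $\nu$ be the optimal value in \eqref{eq:signs}. By \eqref{eq:fd}, $T[u,w,w]\le\nu+\Delta^2/2$. All three candidate points have value above $f(x)-\Delta^2$, so \eqref{eq:three} yields
\[
-\Delta^2<\tfrac34\Delta^2+\tfrac14\big(\nu+\tfrac12\Delta^2\big)+\tfrac3{16}\Delta^2.
\]
Therefore $\nu>-9\Delta^2$. Since the signs in \eqref{eq:signs} are free, $\sum_i|D_i[e]^2|\le9\Delta^2$ whenever $\|e\|_{x,\mu}=\Delta$. Together with \eqref{eq:fd} and homogeneity, this proves \eqref{eq:slices}. For a directed probe with $p\ne0$, we have $u_1=\Delta p/\|p\|_{x,\mu}$, and the choice $e=p$ gives \eqref{eq:sc}.
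\end{proof}

\begin{lemma}[Random probes]\label{lem:random}
Under Assumption~\ref{ass}, fix $(x,\mu)$. With probability at least $1/4$, either a random probe of width $m$ is successful, or \eqref{eq:sc} holds for all $p\in\bR^d$ with $\gamma=40\sqrt{d/m}$.
\end{lemma}
\begin{proof}
We may assume $\nabla^2f(x)\succ-\mu I$ and $T=\nabla^3f(x)\ne0$. Let $e$ maximize $|T[e]^3|$ subject to $\|e\|_{x,\mu}=1$, and put $g=A^{-1/2}T[e,e,\bullet]$. Then $|T[e]^3|=|\inner g{A^{1/2}e}|\le\|g\|$, and $g$ does not depend on the frame.

The variable $S=\sum_i|\inner{\xi_i}g|/\|g\|$ is distributed as $\sum_{i\le m}|z_i|$, with $z$ uniform on the unit sphere. Writing a standard Gaussian vector in polar form shows that $\bE|z_1|\ge\sqrt{2/(\pi d)}$. Also, $\bE S^2\le m^2/d$ by the Cauchy--Schwarz inequality. The Paley--Zygmund inequality now gives
\[
\bP\Big(S\ge\frac m{4\sqrt d}\Big)\ge\Big(\sqrt{\tfrac2\pi}-\tfrac14\Big)^2>\tfrac14.
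\]
On this event, if the probe is unsuccessful, \eqref{eq:slices} reads $\frac\Delta{\sqrt m}\|g\|S\le10$. Hence $|T[e]^3|\le40\sqrt{d/m}/\Delta$, which is the claim.
\end{proof}

The bound \eqref{eq:sc} at a single scale is cubic in the local norm, so it is too weak in directions of large curvature. The next lemma selects the right scale for each direction.

\begin{lemma}[Combining scales]\label{lem:scales}
Under Assumption~\ref{ass}, let $1\le i\le\ell$ and $\gamma\ge1$. Suppose that $\nabla^2f(x)\succeq-\mu_iI$ and $\mu_\ell^2\ge L_T(f(x)-f_{\inf})$. If $p$ satisfies \eqref{eq:sc} for $\mu=\mu_i,\ldots,\mu_\ell$, then $p$ is $(\mu_i,4\gamma^2L_T)$-regular at $x$.
\end{lemma}
\begin{proof}
Normalize $\|p\|=1$, and put $a=\|p\|_{x,\mu_i}^2\ge\mu_i$ and $\tau=|\nabla^3f(x)[p]^3|$. We must show that $\tau\le6\gamma\sqrt{L_Ta}$. Note that $\|p\|_{x,\mu_j}^2\le a+2\mu_j$ for $j\ge i$.

If $a\ge\mu_\ell$, then Lemma~\ref{lem:auto} at the scale $\mu_\ell$ gives $\tau\le3\sqrt{3L_Ta}$. Otherwise, choose $j\in\{i,\ldots,\ell-1\}$ with $\mu_j\le a<2\mu_j$. Since $(t+2)^3\le32t$ on $[1,2]$, the bound \eqref{eq:sc} at $\mu_j$ gives
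\[
\tau\le\frac{\gamma\sqrt{L_T}}{\mu_j}(a+2\mu_j)^{3/2}\le\gamma\sqrt{32L_Ta}.\qedhere
\]
\end{proof}

Directed probes certify only the Newton direction. This is enough to compete with a point at which the Hessian is positive semidefinite, because that Hessian bounds the remaining cubic term from one side.

\begin{lemma}[Linear decrease]\label{lem:linear}
Under Assumption~\ref{ass}, let $y\in B$ satisfy $\nabla^2f(y)\succeq0$. Suppose that \eqref{eq:setting} holds, $f(x^k)-f(y)\le E$, and $E\ge144\Lambda R^4$. If $x^{k+1}-x^k$ is $(\mu,\Lambda)$-regular at $x^k$, then $f(x^{k+1})-f(y)\le\frac23E$.
\end{lemma}
\begin{proof}
Put $u=y-x^k$. By \eqref{eq:taylor2}, $\nabla^3f(x^k)[u]^3\ge-\nabla^2f(x^k)[u]^2-\frac{L_T}2\|u\|^4$. Substituting this into \eqref{eq:taylor0} gives
\[
f(y)-f(x^k)\ge\inner{\nabla f(x^k)}u+\tfrac13\nabla^2f(x^k)[u]^2-\tfrac{L_T}8\|u\|^4\ge\tfrac32Q_k(x^k+\tfrac23u)-2r^2.
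\]
Since $x^k+\frac23u\in B$, we obtain $Q_k(x^{k+1})\le-\frac23(f(x^k)-f(y))+\frac43r^2$.

Let $\alpha=\|x^{k+1}-x^k\|_{x^k,\mu}$. By \eqref{eq:growth} at $x=x^k$,
\[
2r\alpha\le\tfrac18\alpha^2+8r^2\le-\tfrac14Q_k(x^{k+1})+r\sqrt E+8r^2.
\]
Combining these two bounds with \eqref{eq:error} yields
\[
f(x^{k+1})-f(x^k)\le\tfrac34Q_k(x^{k+1})+r\sqrt E+9r^2\le-\tfrac12(f(x^k)-f(y))+r\sqrt E+10r^2.
\]
As $12r\le\sqrt E$, we conclude that $f(x^{k+1})-f(y)\le(\frac12+\frac1{12}+\frac{10}{144})E\le\frac23E$.
\end{proof}

\begin{theorem}\label{thm:ball}
Under Assumption~\ref{ass}, the output of Algorithm~\ref{alg:probe} satisfies
\begin{equation}\label{eq:ballbound}
f(x^+)\le f(y)+324\Lambda R^4
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] If $m=0$, then \eqref{eq:ballbound} holds for every $y\in B$ with $\nabla^2f(y)\succeq0$. The algorithm uses $\cO(\ell^2)$ second-order oracle evaluations and matrix computations.
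\item[(b)] If $m\ge1$, then with probability at least $1-\delta$, \eqref{eq:ballbound} holds for every $y\in B$. The algorithm uses $\cO(mn\ell^2)$ second-order oracle evaluations and $\cO(2^mn\ell^2)$ matrix computations.
\end{enumerate}
\end{theorem}
\begin{proof}
The operation counts follow from the description of the algorithm. Let $\gamma=10$ in case (a) and $\gamma=40\sqrt{d/m}$ in case (b), so that $\Lambda=4\gamma^2L_T$.

In case (b), it suffices to take $y\in\argmin_Bf$. There are $2\ell^2$ pairs $(x^k,\mu_j)$, and they are deterministic. By Lemma~\ref{lem:random}, with probability at least $1-2\ell^2(3/4)^n\ge1-\delta$, every pair either has a successful probe or satisfies \eqref{eq:sc} for all $p$. We work on this event.

In both cases we may assume that $f(x^+)>f(y)$ and $G>324\Lambda R^4$, since otherwise \eqref{eq:ballbound} is immediate. We prove by induction that
\[
f(x^k)-f(y)\le E_k\coloneqq\max\{324\Lambda R^4,(2/3)^kG\},\qquad0\le k\le2\ell.
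\]
The case $k=0$ is clear. Suppose that the bound holds for some $k<2\ell$. Since $E_k\le G$ and $f(y)<f(x^0)$,
\[
f(x^k)-f_{\inf}\le2G\le4^\ell\Lambda R^4=\mu_\ell^2/L_T.
\]
Let $i\le\ell$ be the least index with $\mu_i^2\ge L_TE_k$. As $\mu_0^2<L_TE_k$, we have $i\ge1$ and $\mu_i^2\le4L_TE_k\le\Lambda E_k$.

A successful probe at $(x^k,\mu_j)$ with $j\ge i$ would return a point of value at most $f(x^k)-E_k\le f(y)$, contrary to $f(x^+)>f(y)$. So all these probes are unsuccessful. By Lemma~\ref{lem:probe}, $\nabla^2f(x^k)\succ-\mu_iI$. Moreover, \eqref{eq:sc} holds at all the scales $\mu_i,\ldots,\mu_\ell$, for $p=x^{k+1}-x^k$ in case (a) and for all $p$ in case (b). By Lemma~\ref{lem:scales}, these directions are $(\mu_i,\Lambda)$-regular at $x^k$.

In case (a), Lemma~\ref{lem:linear} gives $f(x^{k+1})-f(y)\le\frac23E_k$. In case (b), Lemma~\ref{lem:super} gives the same bound, because $18\sqrt\Lambda R^2\le\sqrt{E_k}$. Since $\frac23E_k\le E_{k+1}$, the induction closes. Finally, $(2/3)^{2\ell}G\le2^{-\ell}G\le\Lambda R^4$, so $E_{2\ell}=324\Lambda R^4$.
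\end{proof}

Varying the radius turns the ball guarantee into the proximal point guarantee \eqref{eq:master}.

\begin{theorem}\label{thm:prox}
Under Assumption~\ref{ass}, let $\varepsilon>0$, $\delta\in(0,1)$, $G\ge f(x^0)-f_{\inf}$, and $M=5184\Lambda$ with $\Lambda$ as in \eqref{eq:Lambda}. Then $\cO(\log(2+G/\varepsilon))$ runs of Algorithm~\ref{alg:probe} produce a point $x^+$ such that
\begin{equation}\label{eq:proxbound}
f(x^+)\le f(y)+M\|y-x^0\|^4+\varepsilon
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] If $m=0$, then $M=\cO(L_T)$ and \eqref{eq:proxbound} holds for every $y\in\bR^d$ with $\nabla^2f(y)\succeq0$. The method is deterministic and uses $\cO(\log^3(2+G/\varepsilon))$ second-order oracle evaluations and matrix computations.
\item[(b)] If $1\le m\le d$, then $M=\cO(L_Td/m)$ and, with probability at least $1-\delta$, \eqref{eq:proxbound} holds for every $y\in\bR^d$. The method uses $\widetilde\cO(m)$ second-order oracle evaluations and $\widetilde\cO(2^m)$ matrix computations.
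\end{enumerate}
\end{theorem}
\begin{proof}
Define $R_t$ by $324\Lambda R_t^4=16^t\varepsilon$, and let $\bar t\ge0$ be the least integer with $16^{\bar t}\varepsilon\ge G$. Run Algorithm~\ref{alg:probe} from $x^0$ with each of the radii $R_0,\ldots,R_{\bar t}$ and failure probability $\delta/(\bar t+1)$, and keep the best output. Each run has $\ell=\cO(\log(2+G/\varepsilon))$, which gives the operation counts.

If $\|y-x^0\|\le R_0$, then Theorem~\ref{thm:ball} gives $f(x^+)\le f(y)+\varepsilon$. If $R_{t-1}<\|y-x^0\|\le R_t$ for some $1\le t\le\bar t$, it gives $f(x^+)\le f(y)+16\cdot324\Lambda\|y-x^0\|^4$. If $\|y-x^0\|>R_{\bar t}$, then $f(x^+)\le f(x^0)\le f(y)+G\le f(y)+324\Lambda\|y-x^0\|^4$.
\end{proof}

\subsection{Tensor subproblems and third-order points}
Theorem~\ref{thm:prox} applies to the regularized third-order model itself. For a vector $g$, a symmetric matrix $H$, a symmetric tensor $T$ and $\sigma>0$, write
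\[
\Psi_\sigma(s)=\inner gs+\tfrac12H[s]^2+\tfrac16T[s]^3+\tfrac\sigma4\|s\|^4.
\]

\begin{corollary}\label{cor:tensor}
For arbitrary $g,H,T$, any $\sigma,\varepsilon>0$ and $1\le m\le d$, one can compute, with probability at least $1-\delta$, a point $s^+$ such that
\[
\Psi_\sigma(s^+)\le\min_{s\in\bR^d}\Psi_{\kappa\sigma}(s)+\varepsilon,\qquad\kappa=\cO(d/m).
\]
This takes $\widetilde\cO(m)$ contractions $T[u,\bullet,\bullet]$ and $\widetilde\cO(2^m)$ matrix computations. In particular, $\kappa=\cO(d)$ takes polylogarithmically many of these operations, and $\kappa=\cO(d/\log d)$ takes $\widetilde\cO(d)$ of them when $d\ge2$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:prox}(b) with $f=\Psi_\sigma$, $x^0=0$ and $L_T=6\sigma$. By Young's inequality, we may take
\[
G=2\big(\|g\|^{4/3}\sigma^{-1/3}+\|H\|_F^2\,\sigma^{-1}+\|T\|_F^4\,\sigma^{-3}\big),
\]
where $\|\cdot\|_F$ is the Frobenius norm. Since $\Psi_\sigma+M\|\cdot\|^4=\Psi_{\sigma+4M}$, the bound holds with $\kappa=1+4M/\sigma$. The two special cases are $m=1$ and $m=\lceil\log_2d\rceil$.
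\end{proof}

\begin{remark}[The role of $\kappa$]
Consider $\Psi_\sigma(s)=\|s\|^2-S[s]^3+\frac\sigma4\|s\|^4$. This model takes a negative value on the ray through a unit vector $e$ exactly when $S[e]^3>\sqrt\sigma$. It is therefore NP-hard to decide whether any decrease is possible \citep{nesterov2003}, so guaranteeing any positive fraction of the optimal decrease is NP-hard as well. This is why the loss is placed on the regularization.

The same example limits the size of $\kappa$. Suppose that $\frac14\|S\|_{\op}\le\sqrt{\kappa\sigma}\le\frac12\|S\|_{\op}$, which holds for one of $\cO(\log d)$ trial values of $\sigma$. Evaluating at radius $2/\|S\|_{\op}$ gives $\min\Psi_{\kappa\sigma}\le-3\|S\|_{\op}^{-2}$. With $\varepsilon=\|S\|_F^{-2}$, any point as in Corollary~\ref{cor:tensor} then yields a unit vector $e$ with $S[e]^3>\|S\|_{\op}/(4\sqrt\kappa)$. A polynomial-time method with $\kappa=o(d/\log d)$ would thus improve the ratios of \citet{so2011} and \citet{hjlz2014} for cubic forms.
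\end{remark}

Repeating the proximal step produces a point at which $f$ has a global quartic minorant.

\begin{corollary}\label{cor:third}
Under Assumption~\ref{ass}, let $M=\cO(L_Td/m)$ be as in Theorem~\ref{thm:prox}(b). Using $\widetilde\cO(m(1+G/\varepsilon))$ second-order oracle evaluations, one can find, with probability at least $1-\delta$, a point $x$ such that
\begin{equation}\label{eq:minorant}
f(y)\ge f(x)-M\|y-x\|^4-2\varepsilon\quad\text{for all }y\in\bR^d.
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:prox}(b) at the current point $x$, with failure probability $\delta/(1+G/\varepsilon)$. Move to $x^+$ if $f(x^+)\le f(x)-\varepsilon$, and stop otherwise. There are at most $1+G/\varepsilon$ calls. At the last one, $f(x)<f(x^+)+\varepsilon$, and \eqref{eq:proxbound} gives \eqref{eq:minorant}.
\end{proof}

Given $\varepsilon_T>0$, take $\varrho=\varepsilon_T/(24M)$ and $\varepsilon=M\varrho^4$. By \eqref{eq:minorant} and \eqref{eq:taylor0}, the cubic Taylor model at $x$ decreases by at most $4M\varrho^4=\varepsilon_T\varrho^3/6$ on the ball of radius $\varrho$. This is the third-order optimality test of \citet{cgt2022}, whose direct evaluation requires the global minimum of a cubic over a ball. With $m=1$, it is met after $\widetilde\cO(1+GL_T^3d^3\varepsilon_T^{-4})$ Hessians and matrix computations.

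\section{Lower Bounds}\label{sec:lower}
We now show that the accuracy $L_TR^4$, the order three and the factor $d/m$ are all sharp. The first two facts follow from standard constructions.

\subsection{The accuracy and the order}
The next bound uses a hidden well, as in \citet{ny1983} and \citet{carmon2020lower}.

\begin{proposition}\label{prop:bump}
Fix $L_T,R>0$ and $x^0=0$. For every randomized algorithm that makes $N$ evaluations of $(f,\nabla f,\nabla^2f,\nabla^3f)$, there is a function satisfying Assumption~\ref{ass}, with a global minimizer in $B$, such that
\[
\bP\big(f(x^+)<f_{\inf}+L_TR^4/6144\big)\le(N+1)e^{-3d/8}.
\]
\end{proposition}
\begin{proof}
Let $\psi(x)=\max\{0,1-\|x\|^2\}^4$, which is three times continuously differentiable. On a line through its support, $\psi$ equals $(a^2-t^2)^4$ for $|t|\le a\le1$. The fourth derivative of this polynomial, $144a^4-1440a^2t^2+1680t^4$, is at most $384$ in absolute value there. Hence, for a unit vector $z$, the function
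\[
f(x)=-\frac{L_TR^4}{6144}\,\psi\Big(\frac{2(x-Rz)}R\Big)
\]
satisfies Assumption~\ref{ass} and is minimized at $Rz$.

Draw $z$ uniformly. A fixed point $x$ lies in the support of $f$ only if $x\ne0$ and $\inner{x}{z}\ge\frac{\sqrt3}2\|x\|$. This has probability at most $e^{-3d/8}$, by the cap bound $\bP(z_1\ge t)\le e^{-dt^2/2}$ \citep[Lemma~2.2]{ball1997}. Apply a union bound to the $N$ queries and the output that the algorithm produces on the zero function. If none of them lies in the support, the algorithm behaves identically on $f$ and returns a point of value $0$. Averaging over $z$ proves the claim.
\end{proof}

\begin{remark}[Orders $p\ge4$]\label{rem:np}
For an instance of the NP-complete problem positive one-in-three satisfiability \citep{schaefer1978}, let
\[
f(x)=\sum_i(x_i^2-1)^2+\sum_{\text{clauses }\{i,j,k\}}(x_i+x_j+x_k+1)^2.
\]
Then $L_p=0$ for all $p\ge4$, and $f_{\inf}=0$ if the instance is satisfiable. If $f(x)\le1/9$, each $x_i$ is within $1/3$ of its sign. Rounding then turns each clause expression into an even integer of absolute value at most $4/3$, so the signs form a solution. Hence, for $p\ge4$, it is NP-hard to achieve \eqref{eq:master} up to the error $1/9$ with $M$ any finite multiple of $L_p$, even for a global minimizer $y$.
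\end{remark}

\subsection{The dependence on the dimension}
A deterministic method needs at least $d-1$ Hessians to compete with all points under any finite penalty. Indeed, consider $\|x\|^2-\lambda\inner zx^3+\|x\|^4$ with $\lambda$ large and a unit vector $z$ orthogonal to all queries and to the output. A single random query reveals $z$, so against randomized methods the cubic term must be masked by noise. We use the spiked tensor model of \citet{richard2014}, in the spirit of the query lower bounds of \citet{simchowitz2018} for spiked matrices.

Fix $\kappa\ge1$, and put $\lambda=100\sqrt\kappa$ and $\theta=\lambda/d$. Let $v$ be standard Gaussian in $\bR^d$. Let $W$ be an independent standard Gaussian element of the space of symmetric third-order tensors with the Frobenius inner product. Define
\begin{equation}\label{eq:hard}
Y=W+\theta v^{\otimes3},\qquad f(x)=\|x\|^2-\frac2{3\sqrt d}\,Y[x]^3+\|x\|^4.
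\end{equation}
Then $L_T=24$, and $x^0=0$ is a strict local minimizer with Hessian $2I$. The second-order oracle at $x$ is determined by $Y[x,\bullet,\bullet]$.

Consider a deterministic algorithm with queries $x^1,\ldots,x^N$ and output $x^{N+1}$, where $2(N+1)<d$. Starting from $V_0=\{0\}$, let $P_j$ be the orthogonal projection onto $V_j$, and define
\begin{equation}\label{eq:spaces}
a_j=P_jv,\qquad h_j=3\theta(I-P_j)Y[a_j,a_j,\bullet],\qquad V_{j+1}=V_j+\operatorname{span}\{x^{j+1},h_j\}.
\end{equation}
Let $\cF_j$ be generated by the vectors $a_i$ and the matrices $Y[u,\bullet,\bullet]$, for $u\in V_i$ and $i\le j$. It contains the first $j$ oracle answers, so $x^{j+1}$, $h_j$ and $V_{j+1}$ are $\cF_j$-measurable. The vector $h_j$ is the linear term that tilts the conditional law of the unseen part of $v$. Adding it to the revealed subspace prevents this tilt from accumulating. Finally, define the event
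\[
\mathcal S_j=\big\{\theta\|Y[a_i,\bullet,\bullet]\|_{\op}\le\tfrac1{18}\text{ for all }i\le j\big\}\in\cF_j.
\]

\begin{lemma}\label{lem:overlap}
For $0\le j\le N$, we have $\bE\big[\|a_{j+1}-a_j\|^2\,\mathbf 1_{\mathcal S_j}\big]\le4$.
\end{lemma}
\begin{proof}
We first compute the conditional law of $b=v-a_j\in V_j^\perp$. The pair $(v,Y)$ has density proportional to $\exp(-\frac12\|v\|^2-\frac12\|Y-\theta v^{\otimes3}\|_F^2)$. Knowing $Y[u,\bullet,\bullet]$ for all $u\in V_j$ is the same as knowing $\Pi_jY$, where $\Pi_j$ projects onto the orthogonal complement of the symmetric tensors over $V_j^\perp$. Each round thus reveals an orthogonal projection of $(v,Y)$ that is chosen from the past. By induction, the conditional density given $\cF_j$ is proportional to the restriction of the joint density to the affine subspace consistent with $(a_j,\Pi_jY)$.

Integrating out $(I-\Pi_j)Y$ contributes a constant. Also, $\Pi_jv^{\otimes3}=v^{\otimes3}-b^{\otimes3}$ has squared norm $\|v\|^6-\|b\|^6$. Hence $b$ has conditional density proportional to $\exp(\inner{h_j}b-U_j(b))$ on $V_j^\perp$, where
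\[
U_j(b)=\tfrac12\|b\|^2-3\theta Y[a_j,b,b]+\tfrac32\theta^2\big(\|a_j\|^4\|b\|^2+\|a_j\|^2\|b\|^4\big).
\]

On $\mathcal S_j$, the function $U_j$ is even and $\nabla^2U_j\succeq\frac23I$. By the inequality of \citet{bl1976}, a density proportional to $e^{-U}$ with $\nabla^2U\succeq cI$ has covariance at most $c^{-1}I$. So for each $t\in[0,1]$, the density proportional to $\exp(t\inner{h_j}b-U_j(b))$ has covariance $\Sigma_t\preceq\frac32I$. Its mean vanishes at $t=0$ and has derivative $\Sigma_th_j$ in $t$, so $\|\bE[b\mid\cF_j]\|\le\frac32\|h_j\|$. The increment $a_{j+1}-a_j$ is the projection of $b$ onto an $\cF_j$-measurable subspace of dimension at most two. Therefore
\begin{equation}\label{eq:increment}
\bE\big[\|a_{j+1}-a_j\|^2\mid\cF_j\big]\le3+\tfrac94\|h_j\|^2\quad\text{on }\mathcal S_j.
\end{equation}

It remains to bound $h_j$. We have $h_0=0$. For $j\ge1$, definition \eqref{eq:spaces} ensures that $Y[a_{j-1},a_{j-1},\bullet]\in V_j$, and consequently
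\[
h_j=3\theta(I-P_j)Y[a_j+a_{j-1},\,a_j-a_{j-1},\,\bullet].
\]
On $\mathcal S_j$, this gives $\|h_j\|\le\frac13\|a_j-a_{j-1}\|$. Let $e_j$ denote the expectation in the statement. Since $\mathcal S_j\subseteq\mathcal S_{j-1}$, \eqref{eq:increment} yields $e_0\le3$ and $e_j\le3+\frac14e_{j-1}$. Thus $e_j\le4$ for all $j$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$ and $N+1\le d/(4\cdot10^8\kappa)$. For every randomized algorithm that makes at most $N$ second-order oracle evaluations, there is a function of the form \eqref{eq:hard}, with $L_T=24$ and $f(0)-f_{\inf}\le2\cdot10^8\kappa^2$, such that
\[
\min_{y\in\bR^d}\{f(y)+\kappa L_T\|y\|^4\}\le-\frac1{11\kappa}\qquad\text{and}\qquad\bP\big(f(x^+)\ge0\big)\ge\frac23.
\]
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the event that $\|W\|_{\op}\le2\sqrt d$ and $d/2\le\|v\|^2\le2d$. For unit vectors $x$ and $y$,
\[
\bE\big(W[x]^3-W[y]^3\big)^2=2-2\inner xy^3\le3\|x-y\|^2.
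\]
Comparison with a linear Gaussian process through the Sudakov--Fernique inequality gives $\bE\|W\|_{\op}\le\sqrt{3d}$. Gaussian concentration for the $1$-Lipschitz function $\|W\|_{\op}$ then gives $\bP(\|W\|_{\op}>2\sqrt d)\le e^{-d/28}$; see \citet{adler2007} for both tools. Together with Chebyshev's inequality for $\|v\|^2$, this shows that $\bP(\mathcal E^c)\le e^{-d/28}+8/d<1/12$.

\emph{The instance.} On $\mathcal E$, we have $\|Y\|_{\op}\le3\lambda\sqrt d$, so $f(x)\ge\|x\|^4-2\lambda\|x\|^3\ge-2\lambda^4$. This is the stated bound on $f(0)-f_{\inf}$. Since $\lambda\ge100$, we also have
\[
Y[v/\|v\|]^3\ge(2^{-3/2}\lambda-2)\sqrt d\ge\tfrac13\lambda\sqrt d.
\]
Taking $y=tv/\|v\|$ with $t=1/(5\sqrt\kappa)$ gives
\[
f(y)+24\kappa\|y\|^4\le t^2\big(1-\tfrac29\lambda t+25\kappa t^2\big)=-\tfrac{22}9t^2\le-\frac1{11\kappa}.
\]

\emph{The output.} Fix the random seed of the algorithm, and let $Z=\sum_{j=0}^N\|a_{j+1}-a_j\|^2\mathbf 1_{\mathcal S_j}$. By Lemma~\ref{lem:overlap} and Markov's inequality, the event $\mathcal E\cap\{Z\le16(N+1)\}$ has probability at least $2/3$. On this event, $Z\le d/(50\lambda)^2$ by the assumption on $N$.

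We claim that $\mathcal S_0,\ldots,\mathcal S_{N+1}$ all hold there. The event $\mathcal S_0$ is certain. If $\mathcal S_j$ holds, then $\|a_{j+1}\|^2\le Z$, because the increments are orthogonal. Using $\inner v{a_{j+1}}=\|a_{j+1}\|^2$, we find
\[
\theta\|Y[a_{j+1},\bullet,\bullet]\|_{\op}\le2\theta\sqrt d\,\|a_{j+1}\|+2\theta^2d\,\|a_{j+1}\|^2\le\tfrac2{50}+\tfrac2{2500}<\tfrac1{18},
\]
which proves the claim. In particular, $\|a_{N+1}\|\le\sqrt d/(50\lambda)$. The output $x^+=x^{N+1}$ belongs to $V_{N+1}$, so
\[
|Y[x^+]^3|\le\big(2\sqrt d+\theta\|a_{N+1}\|^3\big)\|x^+\|^3\le3\sqrt d\,\|x^+\|^3.
\]
Hence $f(x^+)\ge\|x^+\|^2(1-\|x^+\|)^2\ge0$. Averaging over the seed yields a fixed realization in $\mathcal E$ on which $f(x^+)\ge0$ with probability at least $2/3$.
\end{proof}

To compare the two bounds, write the constant in Theorem~\ref{thm:prox}(b) as $M=CL_Td/m$. For $\kappa\ge C$, the choice $m=\lceil Cd/\kappa\rceil$ achieves the penalty $\kappa L_T\|y-x^0\|^4$ with $\widetilde\cO(1+d/\kappa)$ evaluations. Theorem~\ref{thm:lower} shows that order $d/\kappa$ evaluations are necessary already when $G/\varepsilon=\cO(\kappa^3)$. The randomized second-order oracle complexity of the global proximal point guarantee is therefore $\widetilde\Theta(1+d/\kappa)$.

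\section{Concluding Remarks}
We have shown that Newton methods can reproduce the global guarantee of a third-order tensor step, and not only its rate of convergence to stationary points. Against global and local minimizers, this costs a constant factor in the regularization and polylogarithmically many Hessians. Against arbitrary points, the inflation of the regularization times the number of Hessians must be of order $d$, and this is attained up to logarithmic factors.

Our analysis assumes exact matrix computations. Its constants are large, and we have not tested the methods numerically. It remains open how many of the logarithmic factors in Theorem~\ref{thm:prox} are needed, and what the corresponding trade-off is for Hessian--vector products. It would also be useful to identify problem classes for which random probes lose only a factor depending on an effective dimension.

\begin{thebibliography}{99}
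\small
\bibitem[Adler and Taylor(2007)]{adler2007} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[Anandkumar and Ge(2016)]{ag2016} A.~Anandkumar and R.~Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. In \emph{COLT}, 2016.
\bibitem[Ball(1997)]{ball1997} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem[Banach(1938)]{banach1938} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 7, 1938.
\bibitem[Birgin et~al.(2017)]{birgin2017} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos, and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.
\bibitem[Brascamp and Lieb(1976)]{bl1976} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
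\bibitem[Carmon et~al.(2020a)]{carmon2020lower} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[Carmon et~al.(2020b)]{carmon2020ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.
\bibitem[Cartis et~al.(2022)]{cgt2022} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint. \emph{Evaluation Complexity of Algorithms for Nonconvex Optimization}. SIAM, 2022.
\bibitem[Cartis and Zhu(2026)]{cartiszhu2026} C.~Cartis and W.~Zhu. When is polynomial optimization SoS-exact? Sufficient regularization and strict Gram representations. arXiv:2611.12697, 2026.
\bibitem[Conn et~al.(2000)]{cgt2000} A.~R. Conn, N.~I.~M. Gould, and Ph.~L. Toint. \emph{Trust-Region Methods}. SIAM, 2000.
\bibitem[Fefferman and Phong(1978)]{fp1978} C.~Fefferman and D.~H. Phong. On positivity of pseudo-differential operators. \emph{Proc. Natl. Acad. Sci. USA}, 75, 1978.
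\bibitem[Gruntkowska et~al.(2025)]{gruntkowska2025} K.~Gruntkowska, H.~Li, A.~Rane, and P.~Richt\'arik. The ball-proximal (=``broximal'') point method: a new algorithm, convergence theory, and applications. arXiv preprint, 2025.
\bibitem[He and Zhang(2026)]{hezhang2026} C.~He and S.~Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.
\bibitem[He et~al.(2014)]{hjlz2014} S.~He, B.~Jiang, Z.~Li, and S.~Zhang. Probability bounds for polynomial functions in random variables. \emph{Math. Oper. Res.}, 39, 2014.
\bibitem[He et~al.(2015)]{hlz2015} S.~He, Z.~Li, and S.~Zhang. Inhomogeneous polynomial optimization over a convex set: an approximation approach. \emph{Math. Comp.}, 84, 2015.
\bibitem[Khot and Naor(2008)]{khotnaor2008} S.~Khot and A.~Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. \emph{SIAM J. Comput.}, 38, 2008.
\bibitem[Nemirovski and Yudin(1983)]{ny1983} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
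\bibitem[Nesterov(2003)]{nesterov2003} Yu.~Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.
\bibitem[Nesterov(2021a)]{nesterov2021a} Yu.~Nesterov. Implementable tensor methods in unconstrained convex optimization. \emph{Math. Program.}, 186, 2021.
\bibitem[Nesterov(2021b)]{nesterov2021b} Yu.~Nesterov. Superfast second-order methods for unconstrained convex optimization. \emph{J. Optim. Theory Appl.}, 191, 2021.
\bibitem[Nesterov and Polyak(2006)]{np2006} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.
\bibitem[Richard and Montanari(2014)]{richard2014} E.~Richard and A.~Montanari. A statistical model for tensor PCA. In \emph{NeurIPS}, 2014.
\bibitem[Schaefer(1978)]{schaefer1978} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
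\bibitem[Simchowitz et~al.(2018)]{simchowitz2018} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem[So(2011)]{so2011} A.~M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. \emph{Math. Program.}, 129, 2011.
\bibitem[Zhu and Cartis(2026)]{zhucartis2026} W.~Zhu and C.~Cartis. Sufficiently regularized nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418, 2026.
\end{thebibliography}

\appendix
\section{Comparison inequalities}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:compare}]
For a finitely supported random vector $\zeta$ with mean zero, \eqref{eq:taylor0} gives
\[
\bE f(x+\zeta)-f(x)\le\tfrac12\bE H[\zeta]^2+\tfrac16\bE T[\zeta]^3+\tfrac{L_T}{24}\bE\|\zeta\|^4.
\]
Taking $\zeta=\pm u$ with equal probabilities proves \eqref{eq:sym}.

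For \eqref{eq:asym}, take $\zeta=tu$, where $t=2$ with probability $1/3$ and $t=-1$ otherwise. The first four moments of $t$ are $0$, $2$, $2$ and $6$.

For \eqref{eq:three}, let $\zeta$ take the values $-u$, $u+w$ and $u-w$ with probabilities $1/2$, $1/4$ and $1/4$. Then $\bE H[\zeta]^2=H[u]^2+\frac12H[w]^2$ and $\bE T[\zeta]^3=\frac32T[u,w,w]$, while
\[
\bE\|\zeta\|^4=\tfrac12\|u\|^4+\tfrac12\big(\|u\|^2+\|w\|^2\big)^2+2\inner uw^2\le\tfrac92\max\{\|u\|,\|w\|\}^4.\qedhere
\]
\end{proof}

\end{document}
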